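# Verified least squares and minimum norm solutions in expected input-sparsity time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rump obtained verified error bounds for $m\times n$ least squares problems and $n\times m$ underdetermined systems in $O(mn^2)$ operations. We reduce this to an expected $O(\operatorname{nnz}(A)+m+n^\omega)$ operations in exact arithmetic, for any tolerance that is inverse polynomial in $m$. Here $2<\omega\le3$ is any attainable exponent of matrix multiplication. The method is randomized, but its bounds hold for every outcome of the random choices. A floating-point version is rigorous barring underflow and overflow. It succeeds with constant probability when the condition number times $n^{5/2}$ times the unit roundoff is small, provided sketches and refinement steps use sufficient precision. In two query models, the randomization is shown to be necessary.

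**Key words.** Verified computing, least squares, minimum norm solution, subspace embedding, Las Vegas algorithm.

**AMS subject classifications.** 65F20, 65G20, 68W20

## 1. Introduction

Let $A$ be a real $m\times n$ or $n\times m$ matrix with $m\ge n$. The task considered here is to prove that $A$ has full rank and to enclose $A^+b$. Miyajima [11] did this for underdetermined systems in $O(m^2n)$ operations. Rump [18, Theorems 3.3 and 4.2] treated both shapes in $O(mn^2)$ operations, the cost of a QR decomposition. The componentwise bounds of Miyajima [12] and Rump [19] are sharper but do not lower this order. Rump's more recent methods [20] use sparse factorizations, whose cost depends on fill-in. Forming the Gram matrix is not known to be possible in time linear in the number $\operatorname{nnz}(A)$ of nonzero entries, even with fast matrix multiplication.

Approximate solutions have meanwhile become much cheaper than a QR decomposition [17, 2, 13]. A residual within a constant factor of the minimum costs $O(\operatorname{nnz}(A)+n^\omega)$ operations [1, Theorem 1.7], and stable randomized solvers are known [4, 5]. Their guarantees assume that a random matrix nearly preserves lengths on the range of $A$, and they do not check this. The error estimates of [9] are likewise statistical.

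We remove the gap between approximation and verification. With $N:=m+\operatorname{nnz}(A)$, Theorems 3.2 and 4.2 give verified bounds in an expected number of

$$O\Big((N+n^\omega)\Big(1+\frac{\log(1/\varepsilon)}{\log m}\Big)\Big)\tag{1.1}$$

exact operations. The tolerance $\varepsilon$ takes the place of the orthogonality defect $\alpha$ in [18]. For $\varepsilon\ge m^{-O(1)}$ the cost is $O(N+n^\omega)$, with no logarithmic factor and no dependence on the condition number. For dense matrices and classical multiplication it is $O(mn+n^3)$. We know of no earlier verification method with such a bound. Theorem 6.1 is the floating-point counterpart.

The method applies Rump's orthogonality test to a sketch with $O(n)$ rows. This gives a rigorous singular value bound, which may be too small by a power of $m$, but the loss does not depend on the condition number. We then recover the loss by an iteration in which one step costs $O(N+n^\omega)$ and gains a power of $m$.

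The ingredients have precedents. Compensating for a crude inverse bound by a small residual is familiar in verification [15]. Preconditioning by a sketch is due to Rokhlin and Tygert [17], and we compose sparse sketches as in [1]. Our iteration is an inexact iterative Hessian sketch [16]; see [3] for sparse sketches and [10] for the benefit of redrawing them.

Throughout, $m\ge2$, $\|\cdot\|$ is the Euclidean or spectral norm, and $\kappa:=\|A\|\|A^+\|$. We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. An operation is an arithmetic operation, a square root, a comparison, or a uniform random choice from a range of polynomial size.

## 2. Auxiliary estimates

Both problems are cases of the augmented system

$$M\hat t-\hat y=p,\qquad M^\top\hat y=q,\qquad M\in\mathbb R^{m\times n}.\tag{2.1}$$

For full rank, $(M,p,q)=(A,b,0)$ gives the least squares solution $\hat t=A^+b$, and $(M,p,q)=(A^\top,0,b)$ gives the minimum norm solution $\hat y=A^+b$. For $S\in\mathbb R^{n\times n}$ we write $X:=MS$ and $G:=X^\top X$. Neither matrix is ever computed.

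**Lemma 2.1.** *Let $W\in\mathbb R^{k_0\times m}$ and $Z:=WMS$ satisfy*

$$\|W\|\le\beta,\qquad\|I-Z^\top Z\|\le\alpha<1,\tag{2.2}$$

*and put $\mu:=\beta/\sqrt{1-\alpha}$. Then $M$ and $S$ have rank $n$, and $\|X^+\|\le\mu$.*

*Proof.* Every $z$ satisfies $\sqrt{1-\alpha}\,\|z\|\le\|WXz\|\le\beta\|Xz\|$. □

**Lemma 2.2.** *Assume (2.2). For arbitrary $t\in\mathbb R^n$ and $y\in\mathbb R^m$ put*

$$f:=Mt-y-p,\qquad g:=S^\top(q-M^\top y),\qquad z:=S^{-1}(\hat t-t).$$

*Then*

$$\|z\|\le\mu^2\|g\|+\mu\|f\|,\qquad\|\hat y-y\|^2\le\mu^2\|g\|^2+\|f\|^2.$$

*Proof.* By (2.1),

$$\hat y-y=Xz+f,\qquad g=Gz+X^\top f.\tag{2.3}$$

Hence $z=G^{-1}g-X^+f$ and $\hat y-y=(X^+)^\top g+(I-XX^+)f$. The last two summands are orthogonal, and $\|G^{-1}\|=\|X^+\|^2\le\mu^2$. □

A random matrix *of type $(k,s)$* consists of $s$ blocks of $k/s$ rows. Each column has one nonzero entry $\pm s^{-1/2}$ in each block, and all positions and signs are uniform and independent. Its columns are unit vectors. A matrix $V$ *embeds* a subspace if $0.95\|y\|\le\|Vy\|\le1.05\|y\|$ for all $y$ in that subspace. We quote two results.

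**Lemma 2.3.** *Let $d\ge1$. There are parameters of each of the following two kinds for which a matrix of type $(k,s)$, with any number of columns, embeds any fixed subspace of dimension at most $d$ with probability at least $2/3$:*

(a) *(Nelson and Nguyễn [13]) $d\le k=O(d^{1+\theta})$ and $s=O(1)$, for any fixed $\theta>0$;*

(b) *(Heidary [6, Theorem 1.1]) $d\le k=O(d)$ and $s=O(\log2d)$.*

*Remark.* The earlier bound $s=O(\log^42d)$ of [1, Theorem 1.2] would serve equally well in (b).

The next variance computation is standard; compare [13, Theorem 3].

**Lemma 2.4.** *If $V$ has type $(k,s)$ and $X,y$ are fixed, then*

$$\mathbb E\|X^\top(V^\top V-I)y\|^2\le\frac2k\|X\|_F^2\|y\|^2.$$

*Proof.* Let $x$ be a column of $X$. Then $x^\top(V^\top V-I)y$ is a sum over blocks and pairs $i<j$. A term equals $\pm(x_iy_j+x_jy_i)/s$ if columns $i$ and $j$ use the same row of the block, which has probability $s/k$, and is zero otherwise. The signs make the terms centered and uncorrelated. The second moment is therefore

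$$\frac1k\sum_{i<j}(x_iy_j+x_jy_i)^2\le\frac2k\|x\|^2\|y\|^2.$$

Sum over the columns of $X$. □

## 3. Underdetermined linear systems

Let $A\in\mathbb R^{n\times m}$, $b\in\mathbb R^n$ and $M:=A^\top$. We begin with a bound that involves no randomness.

**Lemma 3.1.** *If (2.2) holds, then $A$ has full rank, and all $\tilde x\in\mathbb R^m$, $\tilde w\in\mathbb R^n$ satisfy*

$$\|A^+b-\tilde x\|^2\le\|\tilde x-A^\top\tilde w\|^2+\mu^2\|S^\top(A\tilde x-b)\|^2.\tag{3.1}$$

*Proof.* Apply Lemmas 2.1 and 2.2 with $t=\tilde w$ and $y=\tilde x$. □

Once $WM$ is known, the test (2.2), with $\alpha$ a Frobenius norm, and the bound (3.1) cost $O(N+k_0n^2)$ operations. The factor $\mu$ is large, but its effect can be removed within the budget (1.1).

**Theorem 3.2.** *There is a randomized algorithm with input $A$, $b$, $\tilde w\in\mathbb R^n$ and $0<\varepsilon\le1$ whose expected number of exact operations is (1.1). If $A$ is rank deficient, it returns a nonzero null vector of $A^\top$. Otherwise it proves full rank and returns $x\in\mathbb R^m$ and $r\ge0$ with*

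$$\|A^+b-x\|\le r\le\varepsilon\,\|A^+b-A^\top\tilde w\|.\tag{3.2}$$

*The output has these properties for every outcome of the random choices.*

*Remark.* Rump's bound [18, (3.9)] for a pair $\tilde x,\tilde w$ is at least $\|A^+b-\tilde x\|$ and at least $\|\tilde x-A^\top\tilde w\|$. Thus $r$ is at most $2\varepsilon$ times that bound.

The proof is given in Section 5.

## 4. Least squares problems

Now let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $M:=A$.

**Lemma 4.1.** *If (2.2) holds, then $A$ has full rank, and all $\tilde x\in\mathbb R^n$, $\tilde w\in\mathbb R^m$ satisfy*

$$|A^+b-\tilde x|_i\le\|e_i^\top S\|\big(\mu\|A\tilde x-\tilde w-b\|+\mu^2\|S^\top A^\top\tilde w\|\big),\qquad1\le i\le n.\tag{4.1}$$

*Proof.* Apply Lemmas 2.1 and 2.2 with $t=\tilde x$ and $y=\tilde w$, and use $A^+b-\tilde x=Sz$. □

**Theorem 4.2.** *There is a randomized algorithm with input $A$, $b$, $\tilde x\in\mathbb R^n$ and $0<\varepsilon\le1$ whose expected number of exact operations is (1.1). If $A$ is rank deficient, it returns a nonzero null vector of $A$. Otherwise it proves full rank and returns $x,r\in\mathbb R^n$ with*

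$$|A^+b-x|\le r\ \text{ componentwise},\qquad\|r\|\le\varepsilon\,\|A^+\|\,\|A(A^+b-\tilde x)\|.\tag{4.2}$$

*The output has these properties for every outcome of the random choices.*

*Remark.* Suppose that Rump's hypothesis $\|I-G\|\le\alpha<1$ holds, and put $g:=S^\top A^\top(b-A\tilde x)$. His bound [18, (4.8)] with $\tilde w=A\tilde x-b$ reads

$$\|A^+b-\tilde x\|\le\|Sg\|+\frac{\alpha}{1-\alpha}\|S\|\|g\|.$$

We have $\|A^+\|\le\|S\|/\sqrt{1-\alpha}$ and $\|A(A^+b-\tilde x)\|\le\|g\|/\sqrt{1-\alpha}$. So for $\varepsilon\le\alpha$ our radius $\|r\|$ is no larger than his remainder term.

The error of $\tilde x$ lies between $\|x-\tilde x\|-\|r\|$ and $\|x-\tilde x\|+\|r\|$, and $\|r\|$ is at most $\varepsilon\kappa$ times that error. No initial approximation is needed, since $\tilde x=0$ is allowed.

## 5. Iterative improvement

Put $T:=N+n^\omega$ and $\theta:=(\omega-2)/(3\omega)$. Take $(k,s)$ from Lemma 2.3(a) with $d=\lceil10^4nT^\theta\rceil$, and $(k_0,s_0)$ from Lemma 2.3(b) with $d=n$. Set

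$$\lambda:=\sqrt{n/k}\le\tfrac1{100}T^{-\theta/2},\qquad\ell:=\lceil\log_2(1/\lambda)\rceil,\qquad\beta:=\sqrt{km}.$$

Since $n^2\le T^{1-3\theta}$ and $\theta<1/2$,

$$k=O(nT^{2\theta}),\qquad kn=O(T^{1-\theta}).\tag{5.1}$$

Write $g(t):=S^\top(q-M^\top(Mt-p))$. By (2.3), $g(t)=Gz$ with $z=S^{-1}(\hat t-t)$. An *improvement step* draws a new $k\times m$ matrix $V$ of type $(k,s)$ and computes

$$\begin{aligned}
P&:=VM,\qquad\delta_0:=0,\\
\delta_{i+1}&:=\delta_i+g(t)-S^\top\big(P^\top(P(S\delta_i))\big),\qquad0\le i<\ell,\\
t'&:=t+S\delta_\ell.
\end{aligned}\tag{5.2}$$

It replaces $t$ by $t'$ if $\|g(t')\|<\|g(t)\|$. By (5.1), a step costs $O(N+kn\ell)=O(T)$ operations.

The sketch $V$ is only known to have constant distortion on the range of $M$. On the single vector that matters, it is much more accurate.

**Lemma 5.1.** *Let $\|I-G\|\le1/4$, let $z$ be fixed, and put $\tilde G:=(VX)^\top VX$. With probability at least $1/2$,*

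$$\|I-\tilde G\|\le\tfrac25\qquad\text{and}\qquad\|(\tilde G-G)z\|\le5\lambda\|z\|.\tag{5.3}$$

*If (5.3) holds for $z=S^{-1}(\hat t-t)$, then $\|g(t')\|\le T^{-\theta/2}\|g(t)\|$.*

*Proof.* If $V$ embeds the range of $M$, the eigenvalues of $\tilde G$ lie in $[\frac34\cdot0.95^2,\frac54\cdot1.05^2]\subset[\frac35,\frac75]$. So the first inequality fails with probability at most $1/3$. Lemma 2.4 with $y=Xz$ gives $\mathbb E\|(\tilde G-G)z\|^2\le\frac{25}8\lambda^2\|z\|^2$. By Markov's inequality, the second fails with probability at most $1/8$.

From (5.2),

$$z-\delta_{i+1}=(I-\tilde G)(z-\delta_i)+(\tilde G-G)z.\tag{5.4}$$

Under (5.3), therefore, $\|z-\delta_\ell\|\le(2^{-\ell}+\frac{25}3\lambda)\|z\|\le10\lambda\|z\|$. As $g(t')=G(z-\delta_\ell)$ and $G$ has condition number at most $5/3$, we obtain $\|g(t')\|\le17\lambda\|g(t)\|$. □

Call a step *good* if (5.3) holds for its current $z$. When $\|I-G\|\le1/4$, each step is good with conditional probability at least $1/2$, given the earlier ones. Comparison with a binomial variable shows that

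$$\text{among }4J\text{ steps, at least }J\text{ are good with probability at least }1/2.\tag{5.5}$$

*Proof of Theorems 3.2 and 4.2.* Let $t_0:=\tilde w$ or $t_0:=\tilde x$, respectively. Put $\varepsilon':=\varepsilon/(4\sqrt n\,\beta^2)$, and let $J$ be the least positive integer with $T^{-J\theta/2}\le\varepsilon'$. The algorithm repeats the following trial independently until it is not rejected.

1. Draw $W_1\in\mathbb R^{k\times m}$ of type $(k,s)$ and $W_2\in\mathbb R^{k_0\times k}$ of type $(k_0,s_0)$. Compute $B:=W_2(W_1M)$.
2. If $B$ is rank deficient, find a null vector $t_*\ne0$. Return it if $Mt_*=0$, and reject otherwise. If $B$ has full rank, find $S$ with $S^\top B^\top BS=I$.
3. Let $g_0:=g(t_0)$, and let $Se_j$ be a longest column of $S$. Reject unless $\|MSe_j\|\le2$ and $\|MSg_0\|\le2\|g_0\|$.
4. Perform $4J$ improvement steps from $t_0$, ending at $t$. Reject unless $\|g(t)\|\le\varepsilon'\|g_0\|$.
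5. For Theorem 3.2 return $x:=Mt$ and $r:=\beta\|g(t)\|$. For Theorem 4.2 return $x:=t$ and $r_i:=\beta^2\|e_i^\top S\|\|g(t)\|$.

*Validity.* The matrix $W:=W_2W_1$ always satisfies $\|W\|\le\|W_2\|_F\|W_1\|_F=\beta$. Whenever $S$ is found, (2.2) therefore holds with $\alpha=0$ and $\mu=\beta$. The returned bounds are those of Lemma 2.2 for $y=Mt-p$, where $f=0$.

*Width.* We have $g_0=X^\top M(\hat t-t_0)$, so $\|g_0\|^2\le\|Xg_0\|\|M(\hat t-t_0)\|$. Also $Se_j=M^+MSe_j$. The tests in step 3 thus imply

$$\|g_0\|\le2\|M(\hat t-t_0)\|,\qquad\|S\|_F\le2\sqrt n\,\|M^+\|.$$

Together with the test in step 4, this gives

$$\beta\|g(t)\|\le\varepsilon\|M(\hat t-t_0)\|,\qquad\beta^2\|S\|_F\|g(t)\|\le\varepsilon\|M^+\|\|M(\hat t-t_0)\|.$$

These are the upper bounds on the radii in (3.2) and (4.2).

*Cost of a trial.* Step 1 costs $O(N+s_0kn)=O(T)$. In step 2, $H:=B^\top B$ costs $O(n^\omega)$ because $k_0=O(n)$. We then use the usual block recursion. Split $H=\left(\begin{smallmatrix}H_1&K\\K^\top&H_2\end{smallmatrix}\right)$ into halves, find $S_1$ for $H_1$, put $L:=S_1S_1^\top K$, find $S_2$ for $H_2-K^\top L$, and set

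$$S:=\begin{pmatrix}S_1&-LS_2\\0&S_2\end{pmatrix}.$$

If the first or second recursive call returns a null vector $w$ instead, then $(w,0)$ or $(-Lw,w)$, respectively, is a null vector of the positive semidefinite matrix $H$. The recursion costs $O(n^\omega)$. Steps 3 to 5 cost $O(JT)$. Finally, $J=O(1+\log(1/\varepsilon)/\log m)$, because $\sqrt n\,\beta^2=T^{O(1)}$ and $T\ge m$.

*Number of trials.* With probability at least $4/9$, $W_1$ embeds the range of $M$ and $W_2$ embeds the range of $W_1M$. Then

$$0.95^2\|Mt\|\le\|WMt\|\le1.05^2\|Mt\|\qquad\text{for all }t.\tag{5.6}$$

In particular $\ker B=\ker M$, so for rank deficient $M$ the trial returns a null vector. For full rank, $WX$ has orthonormal columns, and the eigenvalues of $G$ lie in $[1.05^{-4},0.95^{-4}]\subset[0.82,1.23]$. Hence step 3 is passed. By Lemma 5.1 and (5.5), step 4 is passed with probability at least $1/2$, since $\|g(t)\|$ never increases. The expected number of trials is at most $9/2$. □

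*Remark.* Under (5.6), $S=M^+X$ gives $\|e_i^\top S\|\le2\|e_i^\top M^+\|$. For a least squares problem of full rank, each trial therefore has probability at least $2/9$ of returning radii with

$$r_i\le\varepsilon\|e_i^\top A^+\|\|A(A^+b-\tilde x)\|\qquad\text{for all }i.$$

Since all returned enclosures are valid, those of several trials may be intersected.

## 6. Floating-point aspects

We take $\omega=3$ and the standard rounding model [7], without underflow or overflow. The data are stored in a working precision with unit roundoff $\mathbf u$. Sketches and improvement steps use a format that contains the working format and has unit roundoff $\mathbf v\le\mathbf u$. Put

$$\gamma_j:=\frac{j\mathbf u}{1-j\mathbf u},\qquad\tau:=\frac{(m+k+1)\mathbf v}{1-(m+k+1)\mathbf v},\qquad\nu:=m+n^{5/3},$$

and assume $k_0\mathbf u<1$ and $(m+k+1)\mathbf v<1$. Here $\theta=1/9$ and $T=O(mn+n^3)$, so (5.1) gives $k=O(n^{5/3}+n^{11/9}m^{2/9})=O(\nu)$.

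The algorithm follows. Scalar error bounds are evaluated in precision $\mathbf v$ with directed rounding, so as to give upper bounds.

1. Draw $W_1,W_2$ as before, with their scale factors rounded down in precision $\mathbf v$. Now $W$ denotes the exact product of the stored matrices. Compute $W_2(W_1M)$ in precision $\mathbf v$, and round it to a working precision matrix $B$.
2. In working precision, compute the Householder factor $R$ of $B$, solve $RS=I$ by back substitution, and form $\tilde Z:=\operatorname{fl}(BS)$ and $E:=\operatorname{fl}(\tilde Z^\top\tilde Z)$. Put
$$\begin{aligned}
\zeta&:=\big((\mathbf u+\gamma_n)\|B\|_F+\tau\beta\|M\|_F\big)\|S\|_F,\\
\alpha_0&:=\|I-E\|_F+\gamma_{k_0}\|\tilde Z\|_F^2,\qquad\alpha:=\alpha_0+2\zeta\sqrt{1+\alpha_0}+\zeta^2.
\end{aligned}$$
Report failure if $R$ is singular or $\alpha>1/2$. Otherwise put $\mu:=\sqrt2\,\beta$.
3. Let $J$ be the least integer with $T^{-J\theta/2}\le\mathbf v$. Starting at $t=0$, perform $4J$ improvement steps in precision $\mathbf v$, with $g(t)$ replaced by $\tilde g$, where
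$$y:=\operatorname{fl}(Mt-p),\qquad h:=\operatorname{fl}(q-M^\top y),\qquad\tilde g:=\operatorname{fl}(S^\top h).$$
4. For the final $t$ and its vectors $y,h,\tilde g$, put
$$\varphi:=\tau(\|p\|+\|M\|_F\|t\|),\qquad\chi:=\tau\|S\|_F(\|h\|+\|q\|+\|M\|_F\|y\|),\qquad\psi:=\|\tilde g\|+\chi.$$
For an underdetermined system return $x:=y$ and $r:=\mu\psi+\varphi$. For a least squares problem return $x:=t$ and $r_i:=\|e_i^\top S\|(\mu^2\psi+\mu\varphi)$.

**Theorem 6.1.** *The algorithm uses $O\big((N+n^3)\log(1/\mathbf v)/\log m\big)$ operations in the two precisions. Unless it reports failure, $A$ has full rank, and $\|A^+b-x\|\le r$ or $|A^+b-x|\le r$, respectively.*

*There are absolute constants $c,C>0$ with the following property. If $A$ has full rank and*

$$\kappa\,\big(n^{5/2}\mathbf u+n\nu^2\mathbf v\big)\le c,\tag{6.1}$$

*then with probability at least $2/9$ the algorithm returns radii satisfying*

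$$r\le Cn\nu^2\mathbf v\,\kappa\|A^+b\|\tag{6.2}$$

*in the underdetermined case, and*

$$\max_ir_i\le Cn\nu^3\mathbf v\Big(\kappa\|A^+b\|+\kappa^2\frac{\|AA^+b-b\|}{\|A\|}\Big)\tag{6.3}$$

*in the least squares case.*

*Remark.* Condition (6.1) is linear in $\kappa$, and its demand on the working precision does not involve $m$. If $\kappa$ is polynomially bounded in $m$, then $O(\log m)$ bits suffice and the cost is $O(N+n^3)$. The right side of (6.3) has the form of the classical perturbation bound. Epperly [4] proved an estimate of this form for the actual error of iterative sketching, whereas (6.3) concerns a computed, verified radius.

*Proof.* The operation count follows as in Section 5.

*Validity.* We still have $\|W\|\le\|W_2\|_F\|W_1\|_F\le\beta$. The standard bounds for products [7, Chapter 3] give

$$\|B-WM\|_F\le\mathbf u\|B\|_F+\tau\beta\|M\|_F,\tag{6.4}$$

and hence $\|Z-\tilde Z\|\le\zeta$. They also give $\|I-\tilde Z^\top\tilde Z\|\le\alpha_0$. Thus $\|I-Z^\top Z\|\le\alpha\le1/2$. For the vectors $f,g$ of Lemma 2.2, the same bounds give $\|f\|\le\varphi$ and $\|g-\tilde g\|\le\chi$. Lemmas 3.1 and 4.1 prove the enclosures.

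Now assume (6.1), and assume that the unrounded sketch satisfies (5.6). The latter has probability at least $4/9$. The symbols $\lesssim$ and $O$ hide absolute constants independent of $c$, and $c$ is chosen sufficiently small. Rounding the scale factors multiplies $W$ by $1-O(\mathbf v)$. Directed rounding increases the scalar bounds by at most constant factors, because $mn\mathbf v\le c$.

*The test is passed.* By (5.6) and (6.4), $\|B\|_F\lesssim\sqrt n\|M\|$ and $\|B-WM\|\lesssim c/\|M^+\|$. By [7, Theorem 19.4], $B+\Delta=QR$, where $Q^\top Q=I$ and

$$\|\Delta\|_F\lesssim k_0n\mathbf u\|B\|_F\lesssim c/\|M^+\|.$$

Therefore $R$ is nonsingular, $\|R^{-1}\|\lesssim\|M^+\|$ and $\|R\|_F\lesssim\sqrt n\|M\|$.

By [7, Theorem 8.5], $(R+\Delta_j)Se_j=e_j$ with $|\Delta_j|\le\gamma_n|R|$. It follows in turn that

$$\|S\|_F\lesssim\sqrt n\|M^+\|,\qquad\|RS-I\|_F\le\gamma_n\|R\|_F\|S\|_F\lesssim c,\qquad\|S\|\lesssim\|M^+\|.$$

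Consequently $\zeta\lesssim c$ and

$$\|\tilde Z-Q\|_F\le\zeta+\|RS-I\|_F+\|\Delta\|_F\|S\|\lesssim c.$$

Also $\gamma_{k_0}\|\tilde Z\|_F^2\lesssim n^2\mathbf u\le c$. Hence $\alpha_0\lesssim c$ and $\alpha\lesssim c$, and step 2 succeeds. With (5.6) we obtain $\|I-G\|\le1/4$, and then $\|S^{-1}\|=\|X^+M\|\lesssim\|M\|$.

*Errors in the residual.* Put $\Gamma:=\|M\|\|\hat t\|+\kappa\|\hat y\|$ and $F:=\tau n\Gamma$. Condition (6.1) gives

$$\kappa\tau n\le\kappa\tau\sqrt{mn}=\kappa\tau\beta\lambda\lesssim c\lambda.\tag{6.5}$$

Let $t$ be any iterate or candidate, and let $z=S^{-1}(\hat t-t)$. We have $\|p\|\le\Gamma$, $\|q\|\le\|M\|\|\hat y\|$ and $\|M\|\|t\|\lesssim\Gamma+\kappa\|z\|$. Hence $\varphi\lesssim\tau\sqrt n(\Gamma+\kappa\|z\|)$. From $y=\hat y-Xz-f$ we then get $\kappa\|y\|\lesssim\Gamma+\kappa\|z\|$. Since $\|h\|\lesssim\|q\|+\|M\|_F\|y\|$, it follows that $\chi\lesssim\tau n(\Gamma+\kappa\|z\|)$. By (2.3) and (6.5),

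$$\|\tilde g-Gz\|\lesssim\varphi+\chi\lesssim F+c\lambda\|z\|.\tag{6.6}$$

In particular, the computed value $a$ of $\|\tilde g\|$, which decides whether a candidate is kept, satisfies

$$0.7\|z\|-O(F)\le a\le1.3\|z\|+O(F).\tag{6.7}$$

*Errors in a good step.* Suppose that the unrounded $V$ satisfies (5.3). The computed $P$ obeys $\|P-VM\|\lesssim\tau\sqrt{mn}\|M\|$. Hence $\|PS-VX\|\lesssim c\lambda$, $\|PS\|\lesssim1$ and $\|P\|\lesssim\|M\|$. The table bounds the effect of the four successive products in (5.2), up to constant factors and for $\|\delta_i\|=1$.

| Product with | Norm of result | Local rounding error | Norm of the remaining map |
|---|---|---|---|
| $S$ | $\lVert M^+\rVert$ | $\tau\sqrt n\,\lVert M^+\rVert$ | $\lVert M\rVert$ |
| $P$ | $1$ | $\tau\sqrt n\,\kappa$ | $1$ |
| $P^\top$ | $\lVert M\rVert$ | $\tau\sqrt n\,\lVert M\rVert$ | $\lVert M^+\rVert$ |
| $S^\top$ | $1$ | $\tau\sqrt n\,\kappa$ | $1$ |

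The total error is $O(\tau\sqrt n\,\kappa\|\delta_i\|)=O(c\lambda\|\delta_i\|)$. Including (6.6) and the two additions, the computed vectors satisfy (5.4) up to an error $O(F+c\lambda\|z\|+c\lambda\|\delta_i\|)$. For small $c$ this gives

$$\|z-\delta_{i+1}\|\le\tfrac12\|z-\delta_i\|+5.25\lambda\|z\|+O(F),$$

so that $\|z-\delta_\ell\|\le11.5\lambda\|z\|+O(F)$. The rounding error $e$ in forming $t'$ satisfies

$$\|S^{-1}e\|\lesssim\tau\big(\|M\|\|t\|+\sqrt n\,\kappa\|\delta_\ell\|\big)\lesssim F+c\lambda\|z\|.$$

Thus the candidate has $\|z'\|\le12\lambda\|z\|+O(F)$, and (6.7) yields

$$a'\le23\lambda a+O(F)\le\tfrac14T^{-\theta/2}a+O(F).$$

*Conclusion.* Initially $a\lesssim\Gamma$, and $a$ never increases. By (5.5), with conditional probability at least $1/2$ its final value is $O(\mathbf v\Gamma+F)=O(F)$. Then (6.7) gives $\|z\|\lesssim F$, and (6.6) gives $\varphi,\psi\lesssim F$.

Now $F\lesssim n\nu\mathbf v\Gamma$, $1\le\mu\lesssim\nu$ and $\|S\|\lesssim\|M^+\|$ prove (6.3). In the underdetermined case $\hat y=M\hat t$, so $\Gamma\le2\kappa\|\hat y\|$, which proves (6.2). □

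## 7. Limits of deterministic verification

In exact arithmetic, our proof of full rank uses only $WM$. This amounts to $O(n)$ products $M^\top y$, or $O(n^2)$ linear functionals of $M$. For $m\gg n$, no deterministic procedure can manage with so little information, even if it chooses its queries adaptively.

**Theorem 7.1.** *Consider a deterministic procedure that never accepts a rank deficient $M\in\mathbb R^{m\times n}$.*

(a) *Suppose that it accesses $M$ only through products $Mt$ and $M^\top y$, and accepts all matrices with orthonormal columns. For some such matrix it uses at least $n$ products $Mt$ or more than $m-n$ products $M^\top y$.*

(b) *Suppose that it accesses $M$ only through real linear functionals, and accepts all matrices of full rank. For some such matrix it evaluates at least $mn-n(n+1)/2$ functionals.*

*Remark.* These are bounds on queries, not on the operation counts of arbitrary algorithms. Part (a) uses a resisting oracle in the sense of [14]. Homological arguments for decision trees go back at least to [21].

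*Proof.* (a) Answer according to a partial isometry $M_0$, initially zero. Suppose a queried $t$ lies outside the span of the earlier vectors $t$. Let $t_\perp$ be its normalized component orthogonal to that span, and add $wt_\perp^\top$ to $M_0$. Here $w$ is a unit vector orthogonal to the range of $M_0$ and to all vectors $y$ queried so far. Earlier answers remain correct.

Such a $w$ exists while $\operatorname{rank}M_0<n$ and at most $m-n$ vectors $y$ have been queried. As long as neither threshold is reached, $M_0$ is rank deficient, and the same construction completes it to a matrix with orthonormal columns that gives the same answers. The procedure therefore cannot stop. Completing $M_0$ just before the query that reaches a threshold gives the required matrix.

(b) Put $D:=n(n+1)/2$. Call a locally compact Hausdorff space $U$ *low* if its compactly supported cohomology $H_c^i(U;\mathbb Z_2)$ is nonzero for some $i\le D$. By the QR decomposition, the set $\mathcal F$ of matrices of full rank is homeomorphic to the product of a compact Stiefel manifold and $\mathbb R^D$. Hence $H_c^D(\mathcal F;\mathbb Z_2)\ne0$, and $\mathcal F$ is low.

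If $U$ is low and $\phi:U\to\mathbb R$ is continuous, then some fiber of $\phi$ is low. Indeed, there is a Leray spectral sequence

$$H_c^i(\mathbb R;R^j\phi_!\mathbb Z_2)\ \Rightarrow\ H_c^{i+j}(U;\mathbb Z_2),$$

and the stalks of $R^j\phi_!\mathbb Z_2$ are the groups $H_c^j$ of the fibers [8, Sections 2.5–2.6]. If no fiber were low, all terms with $j\le D$ would vanish, and $U$ would not be low.

We can thus answer each query so that the affine space $\mathcal A$ of consistent matrices has a low, hence nonempty, intersection with $\mathcal F$. If the procedure stops, it must accept, so $\mathcal A\subset\mathcal F$. Then $\mathcal A$ is low, which means $\dim\mathcal A\le D$. Each query lowers $\dim\mathcal A$ by at most one, so the procedure cannot stop before $mn-D$ queries. □

## 8. Summary

In exact arithmetic and for inverse polynomial tolerances, least squares and minimum norm solutions can be verified in an expected $O(\operatorname{nnz}(A)+m+n^\omega)$ operations instead of $O(mn^2)$. Once $N\ge n^\omega$, this is proportional to the cost of reading the data. The returned bounds are never wrong. The same holds in the floating-point model of Section 6, where (6.1) ensures success with constant probability. These results concern asymptotic cost and rigor. The constants have not been optimized, and no claim is made about running times in practice.
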